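\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{A Typical SIS Trace Can Determine a Network Whose Reconstruction is Intractable, Unless $\mathrm{NP}=\mathrm{RP}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximum-likelihood network reconstruction from a sampled-time SIS trace is known to be NP-hard, but the hard traces are written down by hand. We show that the hardness also affects traces which the epidemic itself generates and which suffice to identify the network. We construct a family of connected, undirected and unweighted networks, each with a prescribed initial viral state and an effective infection rate that is polynomially small in the number of nodes $N$. From one fully observed random trace of polynomial length, the maximum-likelihood estimate over all graphs equals the true network with high probability. Yet, unless $\mathrm{NP}=\mathrm{RP}$, no randomised polynomial-time algorithm reconstructs all networks of the family, even from a trace that is $N^{1/61}$ times longer and even if a small power of $N$ links may be wrong.
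\end{abstract}

\section{Introduction}
We study how to recover a graph with $N$ nodes from one trace $x[1],\dots,x[n]\in\{0,1\}^N$ of the sampled-time susceptible-infected-susceptible (SIS) process. Here, $x_i[k]=1$ means that node $i$ is infected at step $k$. The infection rate $\beta$, the curing rate $\delta$ and the sampling time $T$ are known, and there are no self-infections. All graphs are simple, undirected and unweighted, and $A$ is the true adjacency matrix.

\begin{definition}[Maximum-Likelihood Estimate]
The log-likelihood of an $N\times N$ adjacency matrix $\hat A$ is
\[
f_n(\hat A)=\log\Pr\big[x[2],\dots,x[n]\,\big|\,x[1],\hat A\big].
\]
A maximum-likelihood (ML) estimate $A_{\rm ML}$ is a maximiser of $f_n$ over all adjacency matrices.
\end{definition}

Prasse and Van Mieghem gave numerical evidence that exact reconstruction is infeasible \cite{infeasible}, and they showed that computing $A_{\rm ML}$ is NP-hard \cite{source}. Their reduction assembles a trace transition by transition. An epidemic need not be likely to produce this trace, and its ML estimate encodes a maximum cut rather than the true links. The conclusions of \cite{source} leave open both the complexity on average and the accuracy of the ML estimate. For someone who wants to know the network, the relevant questions are:
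\begin{enumerate}
\item \emph{Can the ML estimate be hard to compute when the trace is drawn from the SIS process and the ML estimate is correct?}
\item \emph{If so, can another, efficient estimator find the network instead?}
\end{enumerate}

Assuming $\mathrm{NP}\ne\mathrm{RP}$, Theorem \ref{thm:main} answers yes to the first question and no to the second. It provides a family of networks and observation lengths $n_0<n_1\le N^3$, with $n_1\ge N^{1/61}n_0$, such that $A_{\rm ML}=A$ with high probability after $n_0$ observations, while no polynomial-time algorithm succeeds on the whole family after $n_1$ observations. We choose the network, the initial state and the ratio $\beta/\delta$, which is polynomially small in $N$. We do not choose any transition of the trace.

Most rigorous results on learning a graph from its dynamics point the other way. Efficient algorithms exist for independent cascades \cite{netrapalli,abrahao} and for the Glauber dynamics on graphs of bounded degree \cite{bresler}, where trajectories even remove computational barriers that hold for independent samples \cite{gaitonde}. For the voter model on random graphs, an efficient algorithm attains the information-theoretic threshold up to a constant \cite{du}. For SIS processes, Elahi \textit{et al.} \cite{elahi} prove a recovery guarantee for a stationary variant with simultaneous updates, and Sridhar and Ghosh \cite{sridhar} detect nodes of high degree from their reinfection times. To our knowledge, no gap between statistical and efficient reconstruction has been established for a fully observed SIS process.

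Gaps under worst-case assumptions are known for sparse regression \cite{zhang} and for PAC learning \cite{blanc}. From these works we take the general plan of producing the data without knowing the solution that they determine. There, the reduction chooses the design matrix or the distribution of the examples. Here, the epidemic chooses the states at which the network is probed. Nodes cure independently, which tends to expose the links one by one, and every link transmits in both directions. Moreover, any auxiliary structure belongs to the unknown graph, so the ML estimate has to recover it as well.

The proof hides the solution of a satisfiability problem in a small \emph{core} graph, which is determined by certain neighbour counts (Section \ref{sec:profile}). We surround the core by a large \emph{scaffold}, whose own epidemic switches groups of core nodes on and off (Section \ref{sec:reduction}). The trace then reveals the neighbour counts and the whole scaffold, but it can be simulated from the counts alone.

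\section{Sampled-Time SIS Process}
\label{sec:sis}
Let $N_i(x)=\sum_j a_{ij}x_j$, and let $d_i$ be the degree of node $i$. In state $x$, one step of the sampled-time process has exactly one of the following outcomes.
\begin{description}
\item[Curing] A given infected node cures, with probability $\delta T$.
\item[Infection] A given susceptible node $i$ is infected, with probability $\beta TN_i(x)$.
\item[No change] The state remains $x$, with the remaining probability.
\end{description}
We take $\delta=1$, $\beta=1/u$ for a large integer $u$, and $T=N^{-2}$. The last outcome then has probability at least $1/2$ on every graph.

We use the graphical construction of the continuous-time process $X(t)$, see \cite{liggett}. Every node carries a Poisson process of \emph{curing marks} with rate $1$. Every link carries, in each direction, a Poisson process of \emph{arrows} with rate $\beta$, which transmit the infection. Add idle marks so that the total rate is $1/T$, let $\sigma_k$ be the time of the $k$-th event, and let $\sigma_0=0$. Then $x[k]=X(\sigma_{k-1})$ is the sampled-time process, and it is independent of the times $\sigma_k$.

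The \emph{isolated} process on a subgraph uses only the marks and arrows of that subgraph. It is a lower bound for $X(t)$, and the isolated processes on node-disjoint subgraphs are independent.

\section{Unique Satisfiability and Degree Profiles}
\label{sec:profile}
We call a Boolean circuit \emph{uniquely satisfiable} if it has exactly one satisfying assignment. By the theorem of Valiant and Vazirani \cite{vv}, if a randomised polynomial-time algorithm finds this assignment with probability at least $1/2$ for every uniquely satisfiable circuit, then $\mathrm{NP}=\mathrm{RP}$.

\begin{definition}[Schedule and Profile]
A schedule on a node set $S$ is a list of subsets $F_1,\dots,F_6\subseteq S$ such that, for every $i\in S$, the set $\{r: i\in F_r\}$ is a non-empty interval $\{\alpha_i,\dots,\omega_i\}$. The profile of a graph $H$ on $S$ consists of the degree of every node and, for every $r$ and $i\in F_r$, the number of neighbours of $i$ in $S\setminus F_r$.
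\end{definition}

The set $F_r$ will be the set of susceptible core nodes in the $r$-th phase of the epidemic. The profile lists their numbers of infected core neighbours.

\begin{lemma}[Profiles Encode Circuits]\label{lem:profile}
From a circuit $\varphi$, one can compute in polynomial time a set $S$ of $s$ nodes, a schedule and a list of integers, such that the following holds if $\varphi$ is uniquely satisfiable.
\begin{enumerate}
\item Exactly one graph $H$ on $S$ has this list as its profile. It is connected and can be computed in polynomial time from $\varphi$ and the satisfying assignment.
\item The assignment can be computed in polynomial time from $\varphi$ and any graph that differs from $H$ in fewer than $\sqrt s/8$ links.
\end{enumerate}
\end{lemma}
\begin{proof}
Appendix \ref{app:profile}.
\end{proof}

\section{Reduction of Unique Satisfiability to SIS Network Reconstruction}
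\label{sec:reduction}
Fix a uniquely satisfiable circuit $\varphi$, and take $S$, $H$ and the schedule from Lemma \ref{lem:profile}. By adding redundant gates, we may assume that $s$ exceeds a sufficiently large absolute constant. We set
\begin{equation}\label{eq:par}
q=s^4,\quad Q=q^{70},\quad u=Q^{100},\quad D=\frac{u^2}{Q^2},\quad t_r=uq^{10r},\quad K_r=q^{10r-2}.
\end{equation}
These exponents are not optimised. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. A quantity is \emph{negligible} if it is at most $e^{-cq}$. A negligible quantity remains so after multiplication by a fixed power of $u$.

The scaffold has three kinds of components.
\begin{description}
\item[Timer] A timer with delay $\ell\ge0$ is a row of $\ell+1$ cliques with $4u$ nodes each. Consecutive cliques are joined by one link. One node of the last clique is the \emph{output}.
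\item[Branch] A branch with delay $\ell$ has a \emph{root} on level 1. The root has $u$ children on level 2, each of which has $uQ$ children on level 3. Every node on level 3 is linked to the outputs of its own $u/Q$ timers with delay $\ell$.
\item[Fading clique] Let $\Phi_g=\prod_{l=1}^{g-1}(1+l/u)$. A fading clique with lifetime $\Lambda$ is a clique with $u+g$ nodes, where $g$ is the least positive integer with $g\Phi_g\ge\Lambda$. Of its nodes, $u^{0.3}$ are \emph{ports}.
\end{description}

\begin{definition}[Network of a Circuit]\label{def:network}
The matrix $A$ describes the graph that is obtained from the core $H$ by linking every node $i\in S$ to the roots of the following branches of its own.
\begin{enumerate}
\item For $r=1,\dots,7$, there are $K_r$ masks of order $r$. These are branches with delay $0$ if $r=1$, and with delay $4t_{r-1}/u$ if $r\ge2$.
\item There are $D$ drivers. These are branches with delay $q^3t_{\omega_i}/u$. The root of each driver is also linked to all ports of its own $u^{0.3}$ fading cliques with lifetime $q^3t_{\alpha_i-1}$.
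\end{enumerate}
In the initial state $x[1]$, the fading cliques and the first clique of every timer are infected. All other nodes are susceptible.
\end{definition}

The graph is connected, and all delays are at most $q^{63}$. Every core node has between $D$ and $2D-s$ branches, and every branch has $u^3$ timers. Hence,
\begin{equation}\label{eq:size}
u^5\le N\le u^6,\qquad d_i\le 2D\ \text{ for } i\in S,\qquad d_i\le 2uQ\ \text{ for } i\notin S.
\end{equation}
We define the observation lengths $n_0=2u^{4.8}/T$ and $n_1=u^{4.9}/T$.

The fading cliques keep node $i$ infected nearly all the time before phase $\alpha_i$, and the timers of its drivers do so after phase $\omega_i$. Between two phases, the core passes through disordered states, which could expose single links. The masks prevent this. Shortly before each change of phase, they raise the infection rate of all core nodes so much that the contribution of a core link cannot be detected until long after the change.

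Let $F(t)$ be the set of susceptible core nodes at time $t$, and let $P_i(t)$ be the number of infected roots adjacent to the core node $i$.

\begin{lemma}[The Epidemic Follows the Schedule]\label{lem:schedule}
For all distinct $i,j\in S$ and every fixed $t\le u^5$, the following holds.
\begin{enumerate}
\item Let $1\le r\le7$. If $t\ge q^2t_{r-1}$, or if $r=1$ and $t\ge4$, then $P_i(t)\ge cK_r$ except with negligible probability.
\item Let $1\le r\le6$ and $q^5t_{r-1}\le t\le q^2t_r$. Then $\Pr[F(t)\ne F_r]\le Cs/Q$. If also $t\le2t_r$ and $i\in F_r$, then $\E[P_i(t)]\le2K_r$.
\item If $t\ge q^5t_6$, then $P_i(t)\ge cD$ except with negligible probability, and
\[
\Pr[i\in F(t)]\le CQ^2/u,\qquad \Pr[i,j\in F(t)]\le CQ^4/u^2.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Appendix \ref{app:schedule}.
\end{proof}

The first consequence is that the trace tells an algorithm almost nothing that it could not have computed from the circuit.

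\begin{lemma}[Simulation Without the Solution]\label{lem:simulate}
There is a Markov chain on $\{0,1\}^N$ whose initial state and transition probabilities are computable from $\varphi$ in polynomial time, such that the law of its first $n_1$ states is within total variation distance $1/q$ of the law of $x[1],\dots,x[n_1]$. Each step of the chain changes at most one node.
\end{lemma}
\begin{proof}
Appendix \ref{app:simulate}.
\end{proof}

The second consequence is that the trace nevertheless singles out $A$ among \emph{all} graphs, and not only among those of Definition \ref{def:network}.

\begin{lemma}[The ML Estimate is Exact]\label{lem:ml}
For every $n\ge n_0$, with probability at least $1-C/s$, all adjacency matrices $\hat A\ne A$ satisfy $f_n(\hat A)\le f_n(A)-q$.
\end{lemma}
\begin{proof}
Appendix \ref{app:ml}.
\end{proof}

Together, these lemmas give our main result.

\begin{theorem}[Hardness on Typical Traces that Determine the Network]\label{thm:main}
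Let $\gamma=10^{-6}$. Consider the family of connected networks, initial states and rates constructed above, one for each sufficiently large uniquely satisfiable circuit. They satisfy $N^{-1/5}\le\beta/\delta\le N^{-1/6}$ and $N^{1/61}n_0\le n_1\le N^3$. Let the trace be drawn from the sampled-time SIS process.
\begin{enumerate}
\item For every member of the family and every $n\ge n_0$, with probability at least $1-N^{-\gamma}$,
\[
f_n(A)\ge f_n(\hat A)+N^\gamma\qquad\text{for all }\hat A\ne A.
\]
In particular, the ML estimate is then unique and equals $A$.
\item Unless $\mathrm{NP}=\mathrm{RP}$, no randomised polynomial-time algorithm has the following property: for every member of the family, given $\beta$, $\delta$, $T$ and $x[1],\dots,x[n_1]$, it outputs with probability at least $N^{-\gamma}$ a graph that differs from $A$ in at most $N^\gamma$ links.
\end{enumerate}
\end{theorem}
\begin{proof}
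Appendix \ref{app:main}.
\end{proof}

The second statement covers every estimator, whether or not it uses the likelihood. The proof shows that it remains true if the algorithm is told all links with an endpoint outside the core. By the first statement, it is also hard on these traces to find a graph whose log-likelihood $f_{n_1}$ is less than $N^\gamma$ below the maximum, with probability at least $2N^{-\gamma}$.

\section{Conclusions}
The hardness of SIS network reconstruction is not confined to artificial traces. Unless $\mathrm{NP}=\mathrm{RP}$, there are networks and initial states for which a single, completely observed epidemic determines every link, while efficient reconstruction fails even with polynomially more data. Consequently, no polynomial-time method can match the observation length of the ML estimate on all networks, rates and initial states.

The result has three limits. Firstly, it concerns a constructed family of very large networks, whereas the hand-made traces of \cite{source} exist on every connected graph. Secondly, we claim no hardness beyond $n_1$ observations. Thirdly, the construction uses a vanishing ratio $\beta/\delta$ and the transient after a chosen initial state. We do not know whether a gap exists for a fixed ratio $\beta/\delta$, for an epidemic that starts at one node, or for an epidemic that is observed only in its metastable state.

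\appendix

\section{Proof of Lemma \ref{lem:profile}}
\label{app:profile}
The construction uses staircase matrices, which are determined by their row and column sums \cite{ryser}. Related rigidity arguments underlie hardness proofs in discrete tomography \cite{chrobak}.

\subsection{From a Circuit to Three Partitions}
We may assume that $\varphi$ consists of NAND gates and that every input is used. Introduce a zero-one variable for every input and every gate. A gate with inputs $\xi_1,\xi_2$ and output $\xi_3$ is expressed by $\xi_1+\xi_2+\xi_3+\xi_3+\xi_4=3$, where $\xi_4$ is a new zero-one variable. Add the equation that sets the output of the circuit to $1$. The solutions of this system correspond one-to-one to the satisfying assignments. Let $k$ be the total number of occurrences of variables, and repeat every equation $k$ times.

For each of the $k^2$ occurrences $e$, create two elements $e$ and $\bar e$. Let $U$ be the set of these $m=2k^2$ elements. We define three partitions of $U$ and give each class a \emph{target}.
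\begin{enumerate}
\item The classes are the pairs $\{e,\bar e\}$, with target $1$.
\item The classes are the pairs $\{\bar e,e'\}$, with target $1$, where $e'$ is the cyclically next occurrence of the same variable.
\item Each equation gives two classes. Its occurrences $e$ form one, whose target is the right-hand side. The corresponding elements $\bar e$ form the other, whose target is their number minus the right-hand side.
\end{enumerate}
Call $z\in\{0,1\}^U$ \emph{feasible} if its sum over every class equals the target. The first two partitions force $z_{\bar e}=1-z_e$ and force all occurrences of a variable to agree. Hence, the feasible vectors correspond one-to-one to the satisfying assignments.

\subsection{From Partitions to a Profile}
Number the classes of partition $p$ by $1,2,\dots$. Let $\chi_p(w)\in\{1,\dots,m\}$ be the number of the class of $w\in U$. Let $\tau_p(l)$ be the target of class $l$, with $\tau_p(l)=0$ if there is no such class. The set $S$ consists of $U$, six disjoint copies $B_1,\dots,B_6$ of $\{1,\dots,m+1\}$, and one further node $o$. Thus, $s=14k^2+7\le16k^2$. The schedule is
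\[
F_r=\{o\}\cup U\cup B_r\cup B_{r+1}\quad(r\le5),\qquad F_6=\{o\}\cup U.
\]
For $z\in\{0,1\}^U$ and $p=1,2,3$, set
\[
y_{2p-1}(w)=\chi_p(w)+z_w,\qquad y_{2p}(w)=\chi_p(w)-z_w.
\]
In the graph $H(z)$, the node $o$ is linked to all other nodes, and $w\in U$ is linked to the first $y_r(w)$ nodes of $B_r$ for every $r$. There are no other links.

Knowing the profile of a graph is equivalent to knowing the degrees in the graph and in the subgraphs induced by the sets $F_r$. For a feasible $z$, these degrees can be computed without $z$. For $w\in U$, the term $z_w$ cancels in $y_r(w)+y_{r+1}(w)$. The number of neighbours in $U$ of a node $l\in B_r$ is
\begin{equation}\label{eq:column}
\begin{aligned}
&|\{w:\chi_p(w)\ge l\}|+\tau_p(l-1)&&\text{if } r=2p-1,\\
&|\{w:\chi_p(w)\ge l\}|-\tau_p(l)&&\text{if } r=2p.
\end{aligned}
\end{equation}
These formulas define the list of integers in the lemma.

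\subsection{Uniqueness and Decoding}
Let $z$ be the only feasible vector, let $H=H(z)$, and let $H'$ have the same profile. In both graphs, $o$ is linked to all other nodes, and we delete it. The degrees within $F_6$ show that $H'$ has no links inside $U$. The degree sums over $U$ and over $\bigcup_rB_r$ are equal, so $H'$ has no links inside $\bigcup_rB_r$ either.

Let $y'_r(w)$ be the number of neighbours of $w$ in $B_r$ in the graph $H'$. Since $y'_r+y'_{r+1}=y_r+y_{r+1}$ for $r\le5$, there are integers $z'_w$ with $y'_{2p-1}=\chi_p+z'$ and $y'_{2p}=\chi_p-z'$ for all $p$. Counting the links at $B_1$ gives $\sum_wz'_w=\sum_wz_w$.

A sum of $y$ distinct positive odd numbers is at least $y^2$, with equality only for the first $y$ of them. Therefore,
\begin{equation}\label{eq:squares}
\sum_wy'_r(w)^2\le\sum_{l\in B_r}(2l-1)\deg(l)=\sum_wy_r(w)^2,
\end{equation}
with equality only if, in $H'$, every $w$ is linked to the first $y'_r(w)$ nodes of $B_r$. Adding (\ref{eq:squares}) for $r=2p-1$ and $r=2p$ yields
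\[
\sum_w(z'_w)^2\le\sum_wz_w^2=\sum_wz_w=\sum_wz'_w.
\]
Every integer satisfies $(z'_w)^2\ge z'_w$. Hence, $z'\in\{0,1\}^U$, and (\ref{eq:squares}) is an equality for all $r$, so that $H'=H(z')$. The degrees (\ref{eq:column}) in $B_{2p}$ show that $z'$ is feasible. Thus, $z'=z$ and $H'=H$.

Finally, $z_w=1$ if and only if $w$ is linked to the node $\chi_1(w)+1$ of $B_1$. Every input has at least $k\ge\sqrt s/4$ occurrences, so a majority vote tolerates fewer than $\sqrt s/8$ wrong links. \qed

\section{Proof of Lemma \ref{lem:schedule}}
\label{app:schedule}
We repeatedly use one elementary bound. Suppose that $k$ given neighbours of a node are infected at time $t$. With conditional probability at least
\begin{equation}\label{eq:spread}
c\min\{k/u,1\},
\end{equation}
the node has no curing mark in $(t,t+1]$ and receives in that interval an arrow from one of these neighbours, which has no curing mark there either. The node is then infected at time $t+1$.

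\subsection{Timers and Branches}
Call a timer \emph{active} when each of its cliques has at least $u$ infected nodes.

\begin{lemma}\label{lem:timer}
Except with negligible probability, an isolated timer with delay $\ell\le q^{63}$ is active throughout $[q\ell u,u^5]$ and, if $\ell\ge q$, has no infected node in its last clique up to time $\ell u/2$.
\end{lemma}
\begin{proof}
In an isolated clique with $4u$ nodes, a number $k\le2u$ of infected nodes increases at rate $k(4u-k)/u\ge2k$ and decreases at rate $k$. After a step from $2u$ to $2u-1$, the chain falls below $u$ before returning to $2u$ with probability at most $2^{-u}$. The expected number of such steps until time $u^5$ is at most $2u^6$. Hence, except with negligible probability, a clique that has had $2u$ or more infected nodes keeps at least $u$ until time $u^5$.

From $1\le k<2u$, the chain hits $2u$ before $0$ with probability at least $1/2$. Its drift is at least $1$, so it hits one of the two in expected time at most $2u$. It therefore reaches $2u$ within time $8u$ with probability at least $1/4$.

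Whenever a clique has at least $u$ infected nodes, two applications of (\ref{eq:spread}) show that the next clique has an infected node two time units later with probability at least $c/u$. Consider a period of length $9u$, which allows $u/2$ such attempts followed by a time $8u$. The conditional probability that the former clique keeps $u$ infected nodes in this period, while the next clique does not reach $2u$, is at most $1-c$. For a period of length $qu$, this probability is negligible. Induction along the timer proves the first claim.

To reach the last clique, the infection needs arrows on the $\ell$ joining links at increasing times. The earliest time at which this is possible is a sum of $\ell$ independent exponential variables with mean $u$. This sum is at most $\ell u/2$ with probability at most $e^{-c\ell}$.
\end{proof}

\begin{lemma}\label{lem:relay}
Suppose that all timers of a branch are active at time $t$, and condition on the past. The root is infected at time $t+4$ with probability at least $c$. This also holds for the isolated branch. In the whole network, any given node of the branch or of its fading cliques, and also its core node, is infected at time $t+6$ with probability at least $cu^{-1.7}$.
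\end{lemma}
\begin{proof}
Apply (\ref{eq:spread}) level by level, counting only the infections obtained in this way. The events used in disjoint subtrees are independent. A given timer node is infected at time $t+1$ with probability at least $c$. A node on level 3 is therefore infected at time $t+2$ with probability at least $c/Q$. With probability at least $1/2$, a node on level 2 then has at least $cu$ infected children, so it is infected at time $t+3$ with probability at least $c$. The same follows for the root at time $t+4$.

Each port, and the core node, is infected at time $t+5$ with probability at least $c/u$. A fading clique then has at least $cu^{-0.7}$ infected ports in expectation, so each of its other nodes is infected at time $t+6$ with probability at least $cu^{-1.7}$. A node that was infected earlier in this argument stays infected until time $t+6$ with probability at least $e^{-6}$.
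\end{proof}

\subsection{Fading Cliques}
\begin{lemma}\label{lem:fading}
Let $u\le\Lambda\le uQ$, and start an isolated fading clique with all nodes infected. The probability $G(t)$ that it has an infected node at time $t$ satisfies $G(t)\le2e^{-t/(60\Lambda)}$. For $t\le\Lambda/q$, each node is infected with probability at least $u^{-0.505}$.
\end{lemma}
\begin{proof}
For $g\le u$, we have $e^{g(g-1)/(4u)}\le\Phi_g\le e^{g^2/(2u)}$. The choice of $g$ therefore gives
\[
3\sqrt u\le g\le C\sqrt{u\log u},\qquad \Lambda\le g\Phi_g\le4\Lambda.
\]
The number $k$ of infected nodes decreases at rate $k$ and increases at rate $k\rho_k$, where $\rho_k=1+(g-k)/u$. Let $R_k=\rho_1\cdots\rho_k$ and $R_0=1$, so that $R_{g-1}=\Phi_g$.

The mean passage time $m_k$ from $k$ to $k-1$ satisfies $m_k=1/k+\rho_km_{k+1}$. The mean extinction time is thus
\[
\sum_{j=1}^{u+g}\frac1j\sum_{k=1}^j\frac{R_{j-1}}{R_{k-1}}.
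\]
Every ratio is at most $\Phi_g$, so the terms with $j\le4g$ contribute at most $4g\Phi_g$. For $j>4g$, the ratio is at most $e^{-(j-k)j/(4u)}$, and the inner sum is at most $1+4u/j\le6u/j$. These terms contribute at most $6u/(4g)\le g$. The mean is hence at most $20\Lambda$, and $G(40\Lambda)\le1/2$. Monotonicity and the Markov property give the bound on $G(t)$.

For the second claim, define
\[
W_l=\sum_{j=l+1}^g\frac{R_{j-1}}{j},\qquad V(k)=\sum_{l=k}^{g-1}\frac{W_l}{R_l},
\]
where empty sums are zero. The drift of $V$ equals $k(W_{k-1}-W_k)/R_{k-1}=1$ for $1\le k\le g$, and it is zero otherwise. Since $V$ is initially zero, its expectation at time $t$ is at most $t$.

Let $b=\lfloor u/g\rfloor$, so that $cg/\log u\le b\le g/9$. A product of at most $b$ factors $\rho_k$ is at most $e$. For $b\le l<2b$, this gives $R_l\le e^2$ and, from the last $b$ terms of the sum, $W_l\ge b\Phi_g/(eg)$. Hence,
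\[
V(b)\ge\frac{b^2\Phi_g}{e^3g}\ge\frac{c\Lambda}{\log^2u}.
\]
The function $V$ is non-increasing. By Markov's inequality, at most $b$ nodes are infected at a time $t\le\Lambda/q$ with probability at most $C(\log^2u)/q\le1/2$. By symmetry, each node is infected with probability at least $b/(4u)\ge u^{-0.505}$.
\end{proof}

\subsection{Lower Bounds on the Infection of the Core}
\label{sub:lower}
Fix $i\in S$, and let $\Lambda=q^3t_{\alpha_i-1}$. By Lemmas \ref{lem:timer} and \ref{lem:relay}, the root of an isolated branch with delay $\ell$ is infected with probability at least $c$ at every time in $[q\ell u+4,u^5]$. Isolated branches are independent. The Chernoff bound for the $K_r\ge q$ masks of order $r$ proves the first statement of Lemma \ref{lem:schedule}. For the drivers, it shows that, except with negligible probability,
\begin{equation}\label{eq:late}
P_i(t)\ge cD\qquad\text{for a given } t\in[q^4t_{\omega_i}+4,\,u^5].
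\end{equation}
Next, isolate the root of each driver together with its fading cliques. It is adjacent to $u^{0.6}$ ports. By Lemma \ref{lem:fading} and (\ref{eq:spread}), it is infected at a time $t\in[1,\Lambda/q]$ with probability at least $cu^{-0.905}$. Since $D=u^{1.98}$, the Chernoff bound shows that, except with negligible probability,
\begin{equation}\label{eq:early}
P_i(t)\ge uQ\qquad\text{for a given } t\in[1,\,q^2t_{\alpha_i-1}].
\end{equation}

Suppose that $P_i(t)\ge uR$ holds, except with a negligible probability $\nu$, at each time of an interval, where $Q\le R\le u$. On this interval, $\eta_i(t)=\Pr[X_i(t)=0]$ satisfies $\eta_i'\le1-R(\eta_i-\nu)$. After one time unit, we thus have $\eta_i\le2/R$. If the same assumption holds for node $j$, then $\eta_{ij}(t)=\Pr[X_i(t)=X_j(t)=0]$ satisfies
\[
\eta_{ij}'\le\eta_i+\eta_j-R(\eta_{ij}-\nu),
\]
so that $\eta_{ij}\le C/R^2$ after two time units. With (\ref{eq:late}) and $R=cu/Q^2$, this proves the third statement of Lemma \ref{lem:schedule}.

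If $i\notin F_r$, then $r>\omega_i$ or $r<\alpha_i$. Using (\ref{eq:late}) or (\ref{eq:early}), respectively, we obtain
\begin{equation}\label{eq:on}
\Pr[X_i(t)=0]\le2/Q\qquad\text{for } i\notin F_r \text{ and } t\in[q^5t_{r-1},q^2t_r].
\end{equation}

\subsection{Upper Bounds on the Infection of the Core}
We must now control the infection that travels from the core into the scaffold and back. Every initially susceptible node $j$ satisfies
\begin{equation}\label{eq:linear}
\E[X_j(t)]\le\int_0^te^{-(t-t')}\,\frac1u\sum_la_{jl}\,\E[X_l(t')]\,dt'.
\end{equation}
Consider the branches of one kind at the core node $i$, with delay $\ell\ge q$. Let $p_1(t),p_2(t),p_3(t)$ and $p_4(t)$ be the largest infection probabilities, in the whole network, on their levels 1, 2, 3 and at their outputs. Let $\bar p_k$ be the supremum of $p_k(t)$ over $t\le\min\{\ell u/2,q^2t_6\}$.

A timer evolves as if isolated until its output receives an arrow from the adjacent node on level 3 while that node is infected. Lemma \ref{lem:timer} and $\beta q^2t_6=q^{62}$ thus give $\bar p_4\le\nu+q^{62}\bar p_3$ with a negligible $\nu$. By (\ref{eq:linear}), we also have $\bar p_3\le\bar p_2/u+\bar p_4/Q$ and $\bar p_2\le1/u+Q\bar p_3$. Combining these inequalities yields
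\begin{equation}\label{eq:dormant}
\bar p_3\le2/u^2,\qquad \bar p_2\le2/u,\qquad\text{and for masks}\quad \bar p_1\le1/u+\bar p_2\le3/u.
\end{equation}

Now consider the drivers on the interval $[0,q^2t_{\omega_i}]$, where the first two bounds in (\ref{eq:dormant}) apply. Let $p_0(t)=\E[X_i(t)]$, and let $p_5(t)$ be the largest infection probability of a port. An infection path to a port either lies entirely in its fading clique, or it enters the clique for the last time by an arrow from the infected root. The rest of the path depends only on later marks and arrows inside the clique. Hence,
\begin{equation}\label{eq:port}
p_5(t)\le G(t)+u^{-0.7}\int_0^tp_1(t')\,G(t-t')\,dt'.
\end{equation}
Let $\psi(t)=Q/u^2+e^{-t/(q\Lambda)}$, and let $\|p\|$ be the supremum of $p/\psi$ on the interval. For $t'\le t$, we have $\psi(t')\le\psi(t)e^{(t-t')/(q\Lambda)}$. Thus, convolution with $e^{-t}$ increases this norm by a factor of at most $2$, and convolution with $G$ by a factor of at most $C\Lambda$. Node $i$ has at most $Q$ neighbours apart from the roots of its drivers. So (\ref{eq:linear}), (\ref{eq:dormant}) and (\ref{eq:port}) give
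\begin{align*}
\|p_0\|&\le2u+2uQ^{-2}\|p_1\|,&
\|p_2\|&\le4+2\|p_1\|/u,\\
\|p_5\|&\le2+C\Lambda u^{-0.7}\|p_1\|,&
\|p_1\|&\le2\big(\|p_0\|/u+\|p_2\|+u^{-0.4}\|p_5\|\big).
\end{align*}
Since $\Lambda\le u^{1.01}$, substitution gives $\|p_1\|\le C+\|p_1\|/2$. Therefore, $\|p_1\|\le C$ and $\|p_0\|\le Cu$. For $t\ge q^2\Lambda$, we have $\psi(t)\le2Q/u^2$, and consequently
\begin{equation}\label{eq:off}
p_0(t)\le CQ/u,\qquad Dp_1(t)\le C/Q\qquad\text{for } t\in[q^5t_{\alpha_i-1},\,q^2t_{\omega_i}].
\end{equation}

If $i\in F_r$, then this interval contains $[q^5t_{r-1},q^2t_r]$. Summing (\ref{eq:on}) and (\ref{eq:off}) over the core gives $\Pr[F(t)\ne F_r]\le Cs/Q$. If also $t\le2t_r$, then (\ref{eq:dormant}) applies to all masks of order greater than $r$. For $i\in F_r$, we conclude that
\[
\E[P_i(t)]\le K_1+\dots+K_r+3Q/u+C/Q\le2K_r.
\]
This proves the second statement. \qed

\section{Proof of Lemma \ref{lem:simulate}}
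\label{app:simulate}
The scaffold and the initial state depend only on $S$ and the schedule. The graph $H$ enters the transition probabilities only through the numbers of infected core neighbours of the susceptible core nodes. Call a state \emph{regular} if its set of susceptible core nodes is one of $F_1,\dots,F_6$ or has at most one element. In a regular state, all these numbers are entries of the profile.

The simulating chain uses these entries in regular states. In every other state, it replaces the number of infected core neighbours of each susceptible core node by $s$. It can thus be computed from $\varphi$, and its probability of no change is at least $1/2$.

Let $\kappa(x)$ be the Kullback--Leibler divergence of the true step from the simulated step in state $x$. It vanishes in regular states. In other states, bounding it by the $\chi^2$-divergence gives
\begin{equation}\label{eq:chi}
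\frac{\kappa(x)}T\le\beta s^2\sum_{i\in S}\frac1{P_i+s}+2\beta^2Ts^4\le1,
\end{equation}
where $P_i$ is evaluated in state $x$. By the chain rule and the construction in Section \ref{sec:sis}, the divergence between the two laws of the trace equals
\[
\sum_{k=1}^{n_1-1}\E[\kappa(x[k])]=\E\left[\int_0^{\sigma_{n_1-1}}\frac{\kappa(X(t))}T\,dt\right].
\]
The times after $2u^{4.9}$ contribute a negligible amount, by the Chernoff bound for $\sigma_{n_1-1}$. Up to that time, the term $2\beta^2Ts^4$ contributes at most $1/u$. We bound the contribution of the sum in (\ref{eq:chi}) by Lemma \ref{lem:schedule}, on four kinds of intervals.
\begin{enumerate}
\item The interval $[0,4]$ contributes at most $4\beta s^2$.
\item On $[4,q^5t_0]$ for $r=1$, and on $[q^2t_{r-1},q^5t_{r-1}]$ for $2\le r\le7$, we use only the masks of order $r$. The contribution is at most $C\beta s^3q^5t_{r-1}/K_r=Cs^3/q^3$.
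\item On $[q^5t_{r-1},q^2t_r]$ for $r\le6$, the state is irregular with probability at most $Cs/Q$. The contribution is at most $C\beta s^3q^2t_r(s/Q)/K_r=Cs^4q^4/Q$.
\item On $[q^5t_6,2u^{4.9}]$, the state is irregular with probability at most $Cs^2Q^4/u^2$, because two core nodes must be susceptible. The contribution is at most $C\beta s^3u^{4.9}(s^2Q^4/u^2)/D=Cs^5/Q^4$.
\end{enumerate}
The total is at most $Cs^3/q^3\le1/q^2$. Pinsker's inequality completes the proof. \qed

\section{Proof of Lemma \ref{lem:ml}}
\label{app:ml}
Let $t_*=u^{4.8}$. For a matrix $\hat A\ne A$, let $k(\hat A)$ be the number of node pairs on which it differs from $A$. Define $Z_i(t)=\sum_j(\hat a_{ij}-a_{ij})X_j(t)$ and
\[
I(\hat A)=\beta\sum_{i=1}^N\int_0^{t_*}\frac{(1-X_i(t))\,|Z_i(t)|}{4N_i(X(t))+2}\,dt.
\]
We show in Subsection \ref{sub:ratio} that, with probability at least $1-1/s$,
\begin{equation}\label{eq:ratio}
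f_n(\hat A)-f_n(A)\le-I(\hat A)+8k(\hat A)\log N\qquad\text{for all }\hat A\ne A.
\end{equation}
The remaining subsections show that, with probability at least $1-C/s$,
\begin{equation}\label{eq:goal}
I(\hat A)\ge8k(\hat A)\log N+q\qquad\text{for all }\hat A\ne A.
\end{equation}
The two inequalities imply the lemma.

\subsection{Bounding the Likelihood Ratio}
\label{sub:ratio}
We use the standard square-root argument for likelihood ratios, as in \cite{barron}. Let $\pi$ and $\hat\pi$ be the transition probabilities for $A$ and $\hat A$, and let
\[
\Delta(x)=\sum_y\Big(\sqrt{\pi(x,y)}-\sqrt{\hat\pi(x,y)}\Big)^2.
\]
For a step from $x$, the square root of the likelihood ratio has mean $1-\Delta(x)/2$. The duration $\sigma$ of the step is independent of its outcome and exponential with mean $T$, so $e^{\Delta(x)\sigma/(2T)}$ has mean $(1-\Delta(x)/2)^{-1}$. Multiplying over the steps gives
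\begin{equation}\label{eq:mean}
\E\left[\exp\left(\frac{f_n(\hat A)-f_n(A)}2+\frac1{2T}\int_0^{\sigma_{n-1}}\Delta(X(t))\,dt\right)\right]=1.
\end{equation}
For integers $a\ge0$ and $Z\ne0$ with $a+Z\ge0$, we have
\[
\big(\sqrt{a+Z}-\sqrt a\big)^2\ge\frac{Z^2}{4a+2|Z|}\ge\frac{|Z|}{4a+2}.
\]
Keeping only the infections in $\Delta$, we obtain $T^{-1}\int_0^{t_*}\Delta(X(t))\,dt\ge I(\hat A)$. Since $n\ge n_0$, we have $\sigma_{n-1}\ge t_*$ except with negligible probability. By Markov's inequality, the variable in (\ref{eq:mean}) exceeds $N^{4k(\hat A)}$ with probability at most $N^{-4k(\hat A)}$. At most $N^{2k}$ matrices have $k(\hat A)=k$, so a union bound proves (\ref{eq:ratio}).

\subsection{Occupation Times}
The next lemma replaces any mixing assumption. It is similar in spirit to the small-ball method of \cite{simchowitz}.

\begin{lemma}\label{lem:block}
Let $Y(t)$ and $Y'(t)$ be zero-one functions of $X(t)$, and let $0<h<t_*$ and $0<p\le1$. Suppose that, for every $t$, the conditional probability of $Y(t+h)=1$ given the past up to time $t$ is at least $pY'(t)$. For every $\lambda>0$, with probability at least $1-e^{-\lambda}$,
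\[
\int_0^{t_*}Y(t)\,dt\ge\frac p2\int_0^{t_*}Y'(t)\,dt-(\lambda+1)h.
\]
\end{lemma}
\begin{proof}
Let $J(t)=pY'(t)/2-Y(t+h)$. Given the past up to time $t$, the mean of $e^{J(t)}$ is at most $1$. For $\theta\in[0,h)$, sum $J(t)$ over the times $\theta,\theta+h,\dots$ in $[0,t_*-h]$. By successive conditioning, the exponential of this sum has mean at most $1$. Averaging over $\theta$ and using Jensen's inequality gives $\E[\exp(h^{-1}\int_0^{t_*-h}J(t)\,dt)]\le1$. The claim follows from Markov's inequality.
\end{proof}

\subsection{Errors Outside the Core}
For $i\notin S$ and $j\ne i$, let $O_{ij}=\int_0^{t_*}(1-X_i(t))X_j(t)\,dt$. We first show that, except with negligible probability, all these pairs satisfy
\begin{equation}\label{eq:exposure}
O_{ij}\ge cu^{3.1}/Q.
\end{equation}
Let $Y'(t)$ indicate that all timers are active. By Lemma \ref{lem:timer}, we have $Y'=1$ throughout $[uQ,t_*]$, except with negligible probability. If $Y'(t)=1$, then $j$ is infected at time $t+6$ with probability at least $cu^{-1.7}$, by Lemma \ref{lem:relay}. In the following $1/Q$ time units, with probability at least $c/Q$, node $i$ has a curing mark and receives no arrow, while $j$ has no curing mark. Here, we used $\beta d_i\le2Q$. Lemma \ref{lem:block} with $Y=(1-X_i)X_j$, $h=6+1/Q$ and $\lambda=q$ gives (\ref{eq:exposure}).

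Next, we show that several errors in one row cannot cancel. Fix $i\notin S$ and a possible non-zero $i$-th row $v$ of $\hat A-A$. Let $|v|$ be its number of non-zero entries, and let
\[
M=\int_0^{t_*}(1-X_i(t))\,|v\cdot X(t)|\,dt.
\]
Fix $j$ with $v_j\ne0$, and let $h=h_{ij}=1/(1+\beta d_i+\beta d_j)$. Suppose that $X_i(t)=0$ and $X_j(t)=1$. With probability at least $e^{-2}$, no arrow enters $i$, and no arrow enters or leaves $j$, during $(t,t+h]$. On this event, condition on everything except the curing marks of $j$ in that interval. All entries of $X(t+h)$ other than $X_j(t+h)$ are then fixed, and $X_i(t+h)=0$. The entry $X_j(t+h)$ takes each of its two values with probability at least $h/e$, and at most one of them gives $v\cdot X(t+h)=0$.

Thus, Lemma \ref{lem:block} applies with $p=h/e^3$ and $Y'=(1-X_i)X_j$, where $Y$ indicates that $X_i=0$ and $v\cdot X\ne0$. Take $\lambda=5|v|\log N$. The vector $v$ is determined by $i$ and its support, so there are at most $N^{k+2}$ triples $(i,j,v)$ with $|v|=k$. With probability at least $1-2/N^2$, all triples therefore satisfy
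\begin{equation}\label{eq:anti}
O_{ij}\le C\big(M/h_{ij}+|v|\log N\big).
\end{equation}
The entry $v_j$ can equal $-1$ only if $j$ is a neighbour of $i$. Node $i$ has at most one neighbour in the core, so (\ref{eq:size}) gives $\sum_ja_{ij}/h_{ij}\le CuQ^2$. By (\ref{eq:anti}),
\begin{align*}
\sum_{j:v_j\ne0}O_{ij}&=\int_0^{t_*}(1-X_i(t))\,v\cdot X(t)\,dt+2\sum_{j:v_j=-1}O_{ij}\\
&\le CuQ^2M+CuQ|v|\log N.
\end{align*}
Comparing with (\ref{eq:exposure}) yields $M\ge c|v|u^{2.1}/Q^3$. Row $i$ hence contributes at least
\[
\frac{\beta M}{4d_i+2}\ge c|v|\frac{u^{0.1}}{Q^4}=c|v|Q^6
\]
to $I(\hat A)$. Suppose that $\hat A$ differs from $A$ on $k'\ge1$ pairs that are not contained in $S$. Then $I(\hat A)\ge ck'Q^6$ and $k(\hat A)\le k'+s^2$, which proves (\ref{eq:goal}) for these matrices.

\subsection{Errors Inside the Core}
It remains to treat the matrices $\hat A\ne A$ that differ from $A$ only within $S$. They satisfy $k(\hat A)\le s^2$, so it suffices to show $I(\hat A)\ge cs^6$. By Lemma \ref{lem:profile}, the core of $\hat A$ and the graph $H$ differ in an entry of the profile. There are two cases. The events that we use in them do not depend on $\hat A$.

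Firstly, suppose that the numbers of neighbours in $S\setminus F_r$ differ for some $r$ and $i\in F_r$. Then $Z_i(t)\ne0$ whenever $F(t)=F_r$. Call $t\in[t_r,2t_r]$ \emph{good} for $(i,r)$ if $F(t)=F_r$ and $P_i(t)\le s^2K_r$. By Lemma \ref{lem:schedule} and Markov's inequality, a given time fails to be good with probability at most $3/s^2$. Hence, with probability at least $1-36/s$, the good times fill at least half of the interval for each of the at most $6s$ pairs $(i,r)$. At good times, $N_i(X(t))\le s^2K_r+s$. Therefore,
\[
I(\hat A)\ge\frac{c\beta t_r}{s^2K_r}=\frac{cq^2}{s^2}=cs^6.
\]

Secondly, suppose that the degree of some $i\in S$ differs. Then $Z_i(t)\ne0$ whenever $F(t)=\{i\}$. By the third statement of Lemma \ref{lem:schedule} and Markov's inequality, with probability at least $1-1/s$, the set $F(t)$ is empty during at least half of $[0,t_*]$. Let $h=1/(\beta D)$. If $F(t)$ is empty, then $F(t+h)=\{i\}$ with probability at least $ch$: it suffices that $i$ has a curing mark and receives no arrow, and that no other core node has a curing mark. By Lemma \ref{lem:block} with $\lambda=q$, except with a further negligible probability, we have $F(t)=\{i\}$ for a total time of at least $cht_*$, for every $i\in S$. Since $d_i\le2D$,
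\[
I(\hat A)\ge\frac{c\beta ht_*}{D}=\frac{ct_*}{D^2}\ge cu^{0.8}\ge s^6.
\]
This completes the proof of (\ref{eq:goal}). \qed

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}
The bounds on $\beta/\delta$, $n_0$ and $n_1$ follow from (\ref{eq:size}) and $n_1/n_0=u^{0.1}/2$. By (\ref{eq:par}) and (\ref{eq:size}), we have $N\le s^{168000}$, and thus $N^\gamma\le s^{0.168}$. The first statement follows from Lemma \ref{lem:ml}.

Suppose that an algorithm has the property in the second statement. Given a circuit $\varphi$, padded to a sufficient size, proceed as follows.
\begin{enumerate}
\item Sample $n_1$ states of the chain in Lemma \ref{lem:simulate}. With fair random bits, this takes polynomial time if we allow a further error of $1/q$ in total variation.
\item Run the algorithm on this sequence, stopping it at its polynomial time bound.
\item Restrict the output to $S$, decode an assignment by Lemma \ref{lem:profile}, and check whether it satisfies $\varphi$.
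\end{enumerate}
Let $\varphi$ be uniquely satisfiable. By Lemma \ref{lem:simulate}, with probability at least $N^{-\gamma}-2/q\ge1/s$, the output differs from $A$ in at most $N^\gamma<\sqrt s/8$ links. In that case, the decoding returns the satisfying assignment. With $s$ independent repetitions, the assignment is found with probability at least $1/2$, in time polynomial in the size of $\varphi$. The theorem of Valiant and Vazirani now gives $\mathrm{NP}=\mathrm{RP}$. \qed

\end{document}
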